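# Recovering Hubs and Precision Matrices of Multiple Gaussian Graphical Models Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs shared by several Gaussian graphical models (GGMs) mark the variables that stay influential throughout a heterogeneous population. Existing guarantees for finding them require the sub-population of every observation to be known. We show that these labels are unnecessary. Consider any mixture of a fixed number of well-conditioned Gaussians in dimension $p$. Our *Latent Inverse Columns for Hub Detection* (LIC-HD) method estimates every column of every precision matrix, to any fixed Euclidean accuracy, from $O(p)$ unlabeled observations in $O(p^4)$ time. It needs no sparsity, separation or initialization, and the means are arbitrary. For precision matrices with hubs, the same method recovers all common and individual hubs exactly. We also determine the minimax sample size of this problem: it jumps from order $\log p$ to order $p$ at an explicit hub strength. Finally, when centered sub-populations have different hub sets, their covariance matrices can be estimated without labels at the labeled operator norm rate $\sqrt{p/n}$.

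## 1. Introduction

A Gaussian graphical model encodes conditional dependence among variables through its precision matrix. In many studies the main interest lies in its hubs, the variables whose connections are much stronger than those of the rest. Hubs of a single graph can be found by screening (Hero & Rajaratnam, 2012), by penalized likelihood (Tan et al., 2014), or from the leading eigenvectors of the precision matrix (Sánchez Gómez et al., 2025).

For a population with $K$ subtypes, Sánchez Gómez et al. (2026) asked which variables are hubs in every subtype, while allowing the graphs to differ substantially elsewhere. Their JIC-HD method computes a minimax joint eigenspace from $K$ covariance estimates. These estimates must be accurate in operator norm, which takes order $p$ labeled observations per subtype for unstructured matrices. They prove that JIC-HD makes no false inclusions when the spiked eigenspaces share a component. Their exact recovery result also requires the precision matrices to be pairwise close.

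Subtypes, however, are often unobserved, and in cancer genomics they are commonly inferred from the expression data themselves. The sample then comes from a Gaussian mixture. Ignoring this can erase a common hub entirely, as Section 2.1 shows.

Fitting the mixture first is costly. Guarantees for penalized EM rely on sparsity and a good initializer (Hao et al., 2018), and other latent class models impose a shared block structure (Lee & Gu, 2026). General mixtures can be learned from $p^{C(K)}$ observations (Moitra & Valiant, 2010; Belkin & Sinha, 2010). For statistical query algorithms, this exponent must grow with $K$ (Diakonikolas et al., 2017). Polynomials of fixed degree suffice for smoothed parameters (Ge et al., 2015), and for centered components separated in total variation (Anderson et al., 2024). Covariance entries can be estimated from far fewer observations (Hardt & Price, 2015, for $K=2$), but entrywise accuracy does not control the inverse of a dense matrix.

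The closest result to ours is due to Li & Liang (2018). They learn mixtures of linear regressions with unknown design covariances from a nearly linear number of observations. Their covariates are centered, their responses are noiseless, and their regression vectors are separated.

We observe that hub detection needs accurate *columns* of the inverse matrices, and that columns escape the computational barrier for mixtures. This leads to three contributions. First, we estimate all $K$ regularized precision matrices of an arbitrary Gaussian mixture, column by column, from $O(p)$ observations in polynomial time (Theorem 1). To our knowledge, no earlier polynomial-time method does so with a linear sample size. Second, we find the minimax sample size, up to constants, for exact hub recovery without labels at every hub strength (Theorem 2). No common eigenspace is assumed. Third, we show that individual hubs, which are a nuisance for earlier methods, can replace the labels in covariance estimation (Theorem 3).

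Section 2 describes the model and Section 3 the method. Section 4 states the guarantees, Section 5 discusses their limits, and Appendix A contains all proofs.

## 2. Hubs in Unlabeled Gaussian Graphical Models

We write $[K]=\{1,\dots,K\}$, $e_i$ for the coordinate vectors of $\mathbb R^p$, $\mathbb B$ for its unit ball, and $\iota=\sqrt{-1}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and
$$\|M\|_{\rm col}:=\max_{i\in[p]}\|Me_i\|.$$
Two finite sets are *$\varepsilon$-close* in a norm if every element of either set lies within $\varepsilon$ of an element of the other. The letter $A$ denotes a constant that depends only on $K$ and may change between occurrences. Running times count real arithmetic operations and elementary function evaluations, with $O(p^3)$ charged for an eigendecomposition.

### 2.1. Motivation

As in Sánchez Gómez et al. (2026), the weighted degree of variable $i$ in a precision matrix $\Theta$ is $\|\Theta e_i\|^2$. Hubs exceed all other variables in weighted degree by a factor $\Omega(p^\beta)$, where $\beta\in(0,1]$.

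Fix a variable $h$ and a unit vector $w\perp e_h$ with entries $O(p^{-1/2})$. For $\omega\in(0,1)$ and $a=p^{-\beta/2}$, let
$$u_\pm=\sqrt\omega\,e_h\pm\sqrt{1-\omega}\,w,\qquad \Sigma_\pm=I-(1-a)u_\pm u_\pm^\top. \tag{1}$$
In both precision matrices, $h$ has weighted degree of order $p^\beta$, and all other degrees are bounded. Thus $h$ is a common hub whose edges change sign between the subtypes.

With equal proportions, the pooled covariance is $I-(1-a)\{\omega e_he_h^\top+(1-\omega)ww^\top\}$. In its graph, $h$ is isolated. The minimax eigenspace can miss $h$ even when labels are available: for $\omega<1/2$, the unit vectors minimizing $\max_\pm v^\top\Sigma_\pm v$ are $\pm w$. We therefore seek the hubs of each subtype separately.

### 2.2. Hub Detection Without Labels

**Assumption 1** (Unlabeled Sampling). *We observe $n$ independent draws from $\sum_{k=1}^K\pi_kN(\mu_k,\Sigma_k)$, where $\pi_k\ge\pi_0$ and $\|\Sigma_k\|\le1$ for all $k$. The values of $K$ and $\pi_0\in(0,1/2]$ are known.*

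The bound on $\Sigma_k$ fixes the unit of measurement. The means are unrestricted. Components may be arbitrarily close or equal, so it need not be possible to cluster the observations.

**Assumption 2** (Hubs). *For known $\kappa\ge1$ and $\omega\in(0,1)$, and some $\delta<\min\{\omega,1/\kappa\}$, the eigenvalues of each $\Sigma_k$ lie in $(0,\delta]\cup[1/\kappa,1]$. Let $P_k$ be the spectral projector for those in $(0,\delta]$. There is a hub set $\mathcal H^k\subseteq[p]$ such that $(P_k)_{ii}\ge\omega$ for $i\in\mathcal H^k$, and $(P_k)_{ii}\le\delta$ otherwise.*

The numbers $(P_k)_{ii}$ are the influence measures of Sánchez Gómez et al. (2025). The common hub set is $\mathcal J=\bigcap_k\mathcal H^k$. Assumption 2 imposes no relation among the $K$ graphs, and it covers the weighted-degree formulation.

**Proposition 1.** *Let $\Theta=\Sigma^{-1}$ have eigenvalues in $[1,\kappa]\cup[c_1p^{\beta/2},c_2p^{\beta/2}]$. Suppose that a nonempty proper subset $\mathcal H\subset[p]$ satisfies*
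$$\min_{h\in\mathcal H}\|\Theta e_h\|^2\ge c_3p^\beta\max_{i\notin\mathcal H}\|\Theta e_i\|^2.$$
*Then, for large $p$, Assumption 2 holds for $\Sigma$ and $\mathcal H$ with a constant $\omega>0$ and $\delta=O(p^{-\beta/2})$.*

After rescaling, these hypotheses follow from Assumptions 1 and 2 of Sánchez Gómez et al. (2026). We use neither their eigenspace decomposability assumption nor their covariance estimation assumption.

**Definition 1** (Regularized Inverses). For $\lambda>0$, let $R_k:=\lambda(\Sigma_k+\lambda I)^{-1}$.

Comparing eigenvalues gives, under Assumption 2,
$$\|R_k-P_k\|\le\max\{\delta/\lambda,\ \kappa\lambda\}. \tag{2}$$
If instead $\Sigma_k\succeq I/\kappa$, then $\|R_k/\lambda-\Sigma_k^{-1}\|\le\kappa^2\lambda$. Estimating the $R_k$ therefore yields both hubs and well-conditioned precision matrices.

## 3. Methodology

Define the *variance profile* $q_k(v):=v^\top\Sigma_kv$. The vector $R_ke_i/2$ is the minimizer of
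$$Q_{k,i}(v):=q_k(v)+\lambda\|v\|^2-\lambda v_i. \tag{3}$$
Gradient descent on (3) would require the products $\Sigma_kv$. We replace them by two subroutines that use unlabeled data.

**Proposition 2** (Profiles). *Let Assumption 1 hold, let $\mathcal V\subset\mathbb B$ be finite, and let $\eta\in(0,1/2]$ and $t\ge1$. From $m\ge(\pi_0\eta)^{-A}(t+\log|\mathcal V|)$ observations, one can compute at most $K$ functions on $\mathcal V$ that, with probability at least $1-e^{-t}$, form a set $\eta$-close to $\{q_1,\dots,q_K\}$ in the supremum norm on $\mathcal V$. The time is at most $(\pi_0\eta)^{-A}mp|\mathcal V|$.*

**Proposition 3** (Product Lists). *Let Assumption 1 hold, and let $v\in\mathbb B$, $\eta\in(0,1/2]$ and $t\ge1$. From $m\ge(\pi_0\eta)^{-A}(p+t)$ observations, one can compute a list $\mathcal L(v)$ of at most $(\pi_0\eta)^{-A}$ vectors that, with probability at least $1-e^{-t}$, contains a vector within $\eta$ of each $\Sigma_kv$. The time is at most $(\pi_0\eta)^{-A}mp^2$.*

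Profiles are obtained by fitting mixtures in a few directions at a time and joining the fits along anchor directions. Related reductions appear in Belkin & Sinha (2010) and Hardt & Price (2015).

Product lists come from second moments weighted by $f(v^\top X)$. A suitable $f$ cancels the full-rank terms $\Sigma_k$ and leaves a matrix of rank at most $K$. This cancellation, and its use within a descent method, is an idea of Li & Liang (2018); see also Chen et al. (2020). We construct one family of periodic weights that works for all means and variances, including coinciding ones.

The length of a product list does not depend on $p$. We can therefore try every listed gradient step, and use the profiles to keep the best step for each component. We need not know which component a retained vector belongs to. A final profile computation assembles the columns into matrices.

---

**Algorithm 1** Latent Inverse Columns for Hub Detection (LIC-HD).

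**Inputs:** the data, $K$, $\pi_0$, $\lambda$, $\varepsilon$ and, for hub detection, $\omega$.

1. Set $\eta=\lambda^2\varepsilon^2/64$ and $T=\lceil(2/\lambda)\log(2/\varepsilon^2)\rceil$. Split the data into $2T+1$ equal batches. Set $\mathcal V_i=\{0\}$ for all $i\in[p]$. All subroutine calls use accuracy $\eta$.
2. For $s=1,\dots,T$ and each $i\in[p]$:
   - *Expand.* Compute $\mathcal L(v)$ for $v\in\mathcal V_i$ from batch $2s-1$. Let $\mathcal C_i$ consist of $0$ and those vectors $v-\frac12(b+\lambda v-\lambda e_i/2)$, with $v\in\mathcal V_i$ and $b\in\mathcal L(v)$, that lie in $\mathbb B$.
   - *Prune.* Estimate the profiles on $\mathcal C_i$ from batch $2s$. For each estimate $\hat q$, keep one minimizer of $\hat q(v)+\lambda\|v\|^2-\lambda v_i$ over $\mathcal C_i$. These vectors form the new $\mathcal V_i$.
3. *Match.* Estimate the profiles on $\bigcup_i\mathcal V_i$ from the last batch. For each estimate $\hat q$, form the matrix $\widehat R$ whose $i$-th column is twice a minimizer of $\hat q(v)+\lambda\|v\|^2-\lambda v_i$ over $\mathcal V_i$.

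**Outputs:** the matrices $\widehat R$, the sets $\{i:\widehat R_{ii}\ge\omega/2\}$, and their intersection $\widehat{\mathcal J}$.

---

## 4. Theoretical Properties

Our main result requires no hub structure.

**Theorem 1.** *For every $K$ there is a constant $A$ with the following property. Let Assumption 1 hold, let $\lambda,\varepsilon\in(0,1/2]$, and suppose that*
$$n\ge(\pi_0\lambda\varepsilon)^{-A}\,p.$$
*With probability at least $1-e^{-p}$, Algorithm 1 returns a set of at most $K$ matrices that is $\varepsilon$-close to $\{R_1,\dots,R_K\}$ in $\|\cdot\|_{\rm col}$. It runs in time at most $(\pi_0\lambda\varepsilon)^{-A}np^3$.*

Suppose that $\Sigma_k\succeq I/\kappa$ for all $k$, and let $\varepsilon'\le1/2$. Take $\lambda=\varepsilon'/(2\kappa^2)$ and $\varepsilon=\lambda\varepsilon'/2$. Then the matrices $\widehat R/\lambda$ are $\varepsilon'$-close to the precision matrices in $\|\cdot\|_{\rm col}$, from $(\kappa/(\pi_0\varepsilon'))^Ap$ observations. This gives every edge weight, weighted degree and nodewise regression slope of every latent graph. The powers of $p$ in the sample size and running time do not depend on $K$.

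The choice of norm matters. The hard mixtures of Diakonikolas et al. (2017) have covariances that differ from the identity along one hidden dense direction. An operator norm estimate would reveal that direction, whereas its effect on each column is negligible.

We next determine how many observations hub recovery requires.

**Theorem 2.** *Fix $K\ge2$, $\pi_0\le1/(2K)$, $\kappa\ge1$ and $\omega\in(0,1)$, and define*
$$n_p^*=\begin{cases}\log p,&\omega>1-1/\kappa,\\ p,&\omega\le1-1/\kappa.\end{cases}$$
*There are positive constants $c,C,\delta_0$, depending only on these four parameters, such that the following hold.*

*(a) Let $\delta\le\delta_0$ and $n\ge Cn_p^*$. Under Assumptions 1 and 2, a polynomial-time estimator returns exactly the family $\{\mathcal H^1,\dots,\mathcal H^K\}$, and hence $\mathcal J$, with probability at least $1-1/p$.*

*(b) Let $\delta=p^{-\beta/2}$ for a fixed $\beta\in(0,1)$, and let $n\le cn_p^*$. For every estimator, the infimum of $\mathbb P(\widehat{\mathcal J}=\mathcal J)$ over models satisfying Assumptions 1 and 2 tends to zero as $p\to\infty$. This remains true for centered models with one hub that satisfy the hypotheses of Proposition 1. When $\omega\le1-1/\kappa$, one may take $c=\sqrt\omega/3$.*

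Above the threshold, a hub has a smaller variance within its subtype than any non-hub. As soon as these variances can coincide, a linear sample is necessary. There is no intermediate regime, and polynomial time costs only a constant factor in sample size. By comparison, in a single well-conditioned population, the variance of one variable explained by the others can be estimated from a sublinear sample (Kong & Valiant, 2018).

Our last result shows that a difference in a single column is enough to recover the labeled rate for the entire matrix.

**Theorem 3.** *Let Assumption 1 hold with $K\ge2$ and all $\mu_k=0$. Suppose that $\|R_k-R_l\|_{\rm col}\ge\Delta$ for all $k\ne l$, with known $\lambda,\Delta\in(0,1/2]$. There is a constant $C=C(K,\pi_0,\lambda,\Delta)$ such that, for $n\ge Cp$, an estimator computable in time $Cnp^3$ satisfies, after relabeling,*
$$\max_{k\in[K]}\|\widehat\Sigma_k-\Sigma_k\|\le C\sqrt{p/n}$$
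*with probability at least $1-3e^{-p}$.*

*Under Assumption 2 with $\delta\le\omega^2/(64\kappa)$, the separation holds with $\lambda=\omega/(8\kappa)$ and $\Delta=\omega/2$ whenever the sets $\mathcal H^k$ are distinct.*

This is the rate of the sample covariance matrices formed with the true labels. Thus, when each subtype has its own individual hubs, procedures that take operator norm estimates as input, including JIC-HD, can be supplied with them from unlabeled data.

## 5. Discussion

We have shown that the graphs and hubs of a fixed number of latent Gaussian sub-populations can be estimated efficiently from a linear sample. Unless marginal variances already identify the hubs, this order is optimal.

Our results concern the dependence on $p$. The exponent $A$ comes from real algebraic geometry and is not explicit. Estimation rates for unseparated mixtures deteriorate with $K$ even in dimension one (Heinrich & Kahn, 2018). Algorithm 1 also searches grids that would be too large in practice, and we report no experiments. It remains to find the best dependence on $K$, and to allow a few diverging covariance eigenvalues, as in factor models.

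## References

- Achlioptas, D. and McSherry, F. On spectral learning of mixtures of distributions. *COLT*, 2005.
- Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K., and Steurer, D. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv preprint, 2024.
- Belkin, M. and Sinha, K. Polynomial learning of distribution families. *FOCS*, 2010.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Chen, S., Li, J., and Song, Z. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.
- Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Ge, R., Huang, Q., and Kakade, S. M. Learning mixtures of Gaussians in high dimensions. *STOC*, 2015.
- Hao, B., Sun, W. W., Liu, Y., and Cheng, G. Simultaneous clustering and estimation of heterogeneous graphical models. *JMLR*, 2018.
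- Hardt, M. and Price, E. Tight bounds for learning a mixture of two Gaussians. *STOC*, 2015.
- Heinrich, P. and Kahn, J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.
- Hero, A. and Rajaratnam, B. Hub discovery in partial correlation graphs. *IEEE Transactions on Information Theory*, 2012.
- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Lee, S. and Gu, Y. Beyond local independence: High-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.
- Li, Y. and Liang, Y. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.
- Moitra, A. and Valiant, G. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- Mondelli, M. and Montanari, A. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 2019.
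- Sánchez Gómez, J. Á., Mo, W., Zhao, J., and Liu, Y. Hub detection in Gaussian graphical models. arXiv:2505.23707, 2025.
- Sánchez Gómez, J. Á., Mo, W., Zhao, J., and Liu, Y. Identifying common hubs in multiple Gaussian graphical models. *ICML*, 2026.
- Tan, K. M., London, P., Mohan, K., Lee, S.-I., Fazel, M., and Witten, D. Learning graphical models with hubs. *JMLR*, 2014.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A. Proofs of the Theoretical Results

We first establish three facts about Gaussian variables reduced modulo $2\pi$ (Section A.1). This reduction makes the parameter space compact, even though the means are unbounded. We then prove the two subroutines (Sections A.2 and A.3) and the theorems (Sections A.4–A.7). Since $\pi_0$ and all accuracy parameters are at most $1/2$, factors depending only on $K$ can be absorbed into $A$.

### A.1. Useful Tools

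We use the following standard results; see Bochnak et al. (1998, Chapter 2) for (T2) and (T3). The use of such algebraic tools for mixtures goes back to Belkin & Sinha (2010).

**(T1) Hilbert's basis theorem.** A decreasing sequence of real algebraic sets in $\mathbb R^N$ is eventually constant.

**(T2) Tarski–Seidenberg and polynomial growth.** A real function defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic function on $[2,\infty)$ is bounded by a power of its argument near infinity.

**(T3) Łojasiewicz's inequality.** Let $G,H$ be polynomials on a compact semialgebraic set, on which $H=0$ implies $G=0$. Then $|G|^N\le C|H|$ on that set for some $N$ and $C$.

**(T4) Weighted second moments.** Let $(g_j,Y_j)$, $j\in[m]$, be independent copies of $(g,Y)$. Suppose that $|g|\le1$, and that $w^\top Y$ has sub-Gaussian norm at most $B$ for every unit $w\in\mathbb R^p$. If $m\ge p+t$, then with probability at least $1-2e^{-t}$,
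$$\Big\|\frac1m\sum_jg_jY_jY_j^\top-\mathbb E\,gYY^\top\Big\|\le CB^2\sqrt{\frac{p+t}m}.$$
Indeed, $g(w^\top Y)^2$ has sub-exponential norm at most $B^2$, so Bernstein's inequality applies on a $1/4$-net of the sphere with at most $9^p$ points (Vershynin, 2018, Sections 2.8 and 4.4).

**Lemma 1.** *Let $(\zeta_j,z_j)$, $j\in[J]$, be distinct pairs with $\zeta_j\in\mathbb C$, $|\zeta_j|=1$ and $z_j>0$. The $3J$ sequences $(l^r\zeta_j^lz_j^{l^2})_{l\ge0}$, for $r\in\{0,1,2\}$ and $j\in[J]$, are linearly independent over $\mathbb C$.*

*Proof.* Suppose that $\sum_jg_j(l)\zeta_j^lz_j^{l^2}=0$ for all $l$, with polynomials $g_j$ not all zero. Let $z$ be the largest $z_j$ with $g_j\ne0$. Let $r$ be the largest degree of a $g_j$ with $z_j=z$. Dividing by $l^rz^{l^2}$ shows that $\sum_{j:z_j=z}c_j\zeta_j^l\to0$, where $c_j$ is the coefficient of $l^r$ in $g_j$. These $\zeta_j$ are distinct. Hence the Cesàro means of the squared modulus tend to $\sum|c_j|^2>0$, a contradiction. $\square$

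**Lemma 2.** *There are $D$ and $A$, depending only on $K$, with the following property. For each $\xi\in(0,1/2]$, one can list a family $\mathcal F_\xi$ of at most $\xi^{-A}$ functions*
$$f(x)=\operatorname{Re}\sum_{l=0}^Dc_le^{\iota lx},\qquad\sum_l|c_l|\le\xi^{-A},$$
*such that, for any Gaussian variables $Z_1,\dots,Z_K$ with variances in $[0,1]$, some $f\in\mathcal F_\xi$ satisfies*
$$\max\{|\mathbb Ef(Z_k)|,\ |\mathbb Ef'(Z_k)|,\ |\mathbb Ef''(Z_k)-1|\}\le\xi\quad\text{for all }k. \tag{4}$$

*Proof.* For $Z_k\sim N(a_k,s_k)$, put $\zeta_k=e^{\iota a_k}$ and $z_k=e^{-s_k/2}$. Then
$$\mathbb Ef^{(r)}(Z_k)=\operatorname{Re}\sum_{l=0}^Dc_l(\iota l)^r\zeta_k^lz_k^{l^2}.$$
The parameter $\theta=(\zeta_k,z_k)_{k\in[K]}$ ranges over a compact semialgebraic set $\Omega$.

For each $J\le K$, consider the $J$-tuples of pairs for which the sequences of Lemma 1, truncated at $l=D$, are dependent. They form an algebraic set that decreases with $D$. By (T1), for some $D=D(K)$, dependence of the truncations implies dependence of the full sequences. By Lemma 1, the truncations are therefore independent whenever the pairs are distinct. Applying this to the distinct pairs in $\theta$ gives coefficients $c(\theta)$ for which the left side of (4) is zero.

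Let $N(\xi)$ be the infimum of the numbers $N$ such that every $\theta\in\Omega$ admits a solution of (4) with $\|c\|_1\le N$. The vector $c(\theta)$ satisfies (4) on a neighborhood of $\theta$, so compactness gives $N(\xi)<\infty$. The function $N$ is monotone, and it is semialgebraic by (T2). Hence $N(\xi)\le\xi^{-A}$.

Finally, changing $c$ by $\xi/(2D^2)$ in $\ell_1$ norm changes each expectation in (4) by at most $\xi/2$. Take for $\mathcal F_\xi$ a grid of that accuracy in the $\ell_1$ ball of radius $(\xi/2)^{-A}+1$, and enlarge $A$. $\square$

For $d\le K^2$, consider parameters $\gamma=(\pi_k,a_k,S_k)_{k\in[K]}$. Here $\pi$ is a probability vector, $a_k\in(\mathbb R/2\pi\mathbb Z)^d$, and $S_k$ is symmetric with entries in $[-1,1]$. We do not require $S_k\succeq0$. For $l\in\{0,1,\dots\}^d$, let
$$\varphi_\gamma(l)=\sum_k\pi_k\exp(\iota\,l^\top a_k-l^\top S_kl/2).$$

**Lemma 3.** *There are $D$ and $A$, depending only on $K$, with the following property. Let $\gamma,\gamma'$ have all weights at least $\pi_0$, and let $\xi\in(0,1/2]$. If $|\varphi_\gamma-\varphi_{\gamma'}|\le(\pi_0\xi)^A$ on $\{0,\dots,D\}^d$, then $\{S_k\}$ and $\{S_k'\}$ are $\xi$-close in the entrywise maximum norm.*

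*Proof.* Use as coordinates the weights, the sines and cosines of the entries of $a_k$, and the matrices $E_k$ with entries $\exp\{-(S_k)_{uv}/2\}$. Allowing zero weights, the parameters form a compact semialgebraic set. The real and imaginary parts of $\varphi_\gamma(l)$ are polynomials in these coordinates. By (T1), there is $D$ such that
$$H:=\sum_{l\in\{0,\dots,D\}^d}|\varphi_\gamma(l)-\varphi_{\gamma'}(l)|^2$$
vanishes only if $\varphi_\gamma(l)=\varphi_{\gamma'}(l)$ for every $l$.

Suppose that $H=0$. A nonzero polynomial cannot vanish at all nonnegative integer vectors. Thus some such vector $l_0$ gives different values $l_0^\top Sl_0$ to the different matrices $S$ occurring in $\gamma$ or $\gamma'$. Evaluate $\varphi_\gamma-\varphi_{\gamma'}$ at the multiples of $l_0$, and group the terms by the pair $(e^{\iota l_0^\top a},e^{-l_0^\top Sl_0/2})$. By Lemma 1, each group has net weight zero. Consequently each matrix $S$ has the same total weight in $\gamma$ and $\gamma'$, and so the polynomial
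$$G:=\sum_k\pi_k\prod_j\|E_k-E_j'\|_F^2+\sum_j\pi_j'\prod_k\|E_k-E_j'\|_F^2$$
vanishes.

Now (T3) gives $G^N\le CH$, with constants depending only on $K$. If the two sets are not $\xi$-close and all weights are at least $\pi_0$, then $G\ge\pi_0(\xi/4)^{2K}$. For large $A$, this contradicts the assumed bound on $\varphi_\gamma-\varphi_{\gamma'}$. $\square$

### A.2. Estimation of Variance Profiles

*Proof of Proposition 2.* Put $\xi=\eta/13$ and $d=\binom K2+1$. Let $\rho=(\pi_0\xi)^A$ be the tolerance in Lemma 3. For $\mathcal T\subseteq\mathcal V$, write $\|\cdot\|_{\mathcal T}$ for the supremum norm on $\mathcal T$, taken to be zero when $\mathcal T$ is empty.

*Local fits.* If $|\mathcal T|\le d$, the vector $(v^\top X)_{v\in\mathcal T}$ is a Gaussian mixture with covariance entries in $[-1,1]$. Apply Hoeffding's inequality and a union bound over at most $(|\mathcal V|+1)^d$ sets. With probability at least $1-e^{-t}$, all the corresponding empirical characteristic functions are within $\rho/4$ of their expectations at the frequencies in Lemma 3. We work on this event.

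Fit each such mixture by minimizing the maximum discrepancy at these frequencies over a grid of parameters with weights at least $\pi_0$. A grid of size $(\pi_0\xi)^{-A}$ approximates every admissible $\varphi_\gamma$ within $\rho/4$. The fitted function is then within $3\rho/4$ of the truth. By Lemma 3, the diagonals of the fitted matrices form a set $\mathcal Q_{\mathcal T}$ of at most $K$ functions on $\mathcal T$ that is $\xi$-close to $\{q_k|_{\mathcal T}\}$. We compute these sets only when needed, and let $\mathcal Q_\emptyset$ contain just the empty function.

*Anchors.* Start with $\mathcal T=\emptyset$. Add $u\notin\mathcal T$ to $\mathcal T$ whenever some $y,y'\in\mathcal Q_{\mathcal T\cup\{u\}}$ satisfy
$$\|y-y'\|_{\mathcal T}\le6\xi,\qquad|y(u)-y'(u)|>10\xi.$$
At such a step, some pair $k,l$ has $\|q_k-q_l\|_{\mathcal T}\le8\xi$ and $|q_k(u)-q_l(u)|>8\xi$. The same pair cannot occur at a later step. The procedure therefore ends after at most $d-1$ additions; off the good event, we stop it there. At termination,
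$$\|q_k-q_l\|_{\mathcal T}\le4\xi\quad\Longrightarrow\quad\|q_k-q_l\|_{\mathcal V}\le12\xi, \tag{5}$$
since otherwise another addition would be possible.

*Extension.* For $y\in\mathcal Q_{\mathcal T}$ and $u\notin\mathcal T$, choose $y'\in\mathcal Q_{\mathcal T\cup\{u\}}$ closest to $y$ on $\mathcal T$, and set $y(u):=y'(u)$.

Suppose that $\|y-q_k\|_{\mathcal T}\le\xi$. Then $\|y-y'\|_{\mathcal T}\le2\xi$. Also, $y'$ is within $\xi$ of some $q_l$ on $\mathcal T\cup\{u\}$, so $\|q_k-q_l\|_{\mathcal T}\le4\xi$. By (5), $|y(u)-q_k(u)|\le13\xi$. Hence the extended functions are $\eta$-close to $\{q_k\}$ on $\mathcal V$.

Only $O(d|\mathcal V|)$ local fits are computed, which gives the time bound. $\square$

### A.3. Construction of Product Lists

*Proof of Proposition 3.* If $p\le K$, a net of $\mathbb B$ suffices, so assume $p>K$.

*Removing the large part of the means.* This is the usual spectral projection (Achlioptas & McSherry, 2005). Write the data matrix of the first half of the sample as $M+N$. The rows of $M$ are the component means, and those of $N$ are the centered observations. Let $\Pi$ project onto the span $W$ of the top $K$ right singular vectors of $M+N$.

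Since $M$ has rank at most $K$, we have $\|(M+N)(I-\Pi)\|\le\|N\|$. Hence $\|M(I-\Pi)\|\le2\|N\|$. By (T4) and a Chernoff bound, with probability at least $1-e^{-t}/2$, we have $\|N\|\le C\sqrt m$ and each component appears at least $\pi_0m/4$ times. On this event, $\nu_k:=(I-\Pi)\mu_k$ satisfies
$$\|\nu_k\|\le B:=C'/\sqrt{\pi_0},$$
where $C'\ge1$ is an absolute constant. We condition on the first half of the sample.

*Cancelling the covariances.* Put $Y=(I-\Pi)X$ and $b_k=(I-\Pi)\Sigma_kv$. Let $Z_k$ have the law of $v^\top X$ in component $k$. Two Gaussian integrations by parts give, within that component,
$$\begin{aligned}\mathbb E_k[f(v^\top X)YY^\top]={}&\mathbb Ef(Z_k)\,\{(I-\Pi)\Sigma_k(I-\Pi)+\nu_k\nu_k^\top\}\\&+\mathbb Ef'(Z_k)\,(\nu_kb_k^\top+b_k\nu_k^\top)+\mathbb Ef''(Z_k)\,b_kb_k^\top.\end{aligned} \tag{6}$$

Set $\xi=\pi_0\eta^2/(48B^2)$ and $M_0=\sum_k\pi_kb_kb_k^\top$. By Lemma 2 and (6), some $f_*\in\mathcal F_\xi$ satisfies
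$$\|\mathbb E[f_*(v^\top X)YY^\top]-M_0\|\le5B^2\xi.$$
For $f\in\mathcal F_\xi$, let $\widehat M_f$ be the average of $f(v^\top X)YY^\top$ over the second half of the sample. The marginals of $Y$ have sub-Gaussian norm $O(B)$. Apply (T4) to the weights $\cos(lv^\top X)$ and $\sin(lv^\top X)$ for $0\le l\le D$, and use the coefficient bound in Lemma 2. With probability at least $1-e^{-t}/2$, every $\widehat M_f$ is within $B^2\xi$ of its expectation. In particular, $\|\widehat M_{f_*}-M_0\|\le6B^2\xi$.

*Forming the list.* Let $U_f$ be the span of the top $K$ eigenvectors of $\widehat M_f$. As $M_0$ has rank at most $K$, Weyl's inequality bounds the remaining eigenvalues of $\widehat M_{f_*}$ by $6B^2\xi$. For every unit $w\perp U_{f_*}$, it follows that
$$\pi_k(w^\top b_k)^2\le w^\top M_0w\le12B^2\xi=\pi_0\eta^2/4.$$
Thus $\Sigma_kv\in\mathbb B$ lies within $\eta/2$ of the unit ball of $W+U_{f_*}$, a space of dimension at most $2K$.

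Let $\mathcal L(v)$ be the union, over $f\in\mathcal F_\xi$, of $\eta/2$-nets of the unit balls of $W+U_f$. This list has the stated accuracy and size. The time bound follows because $m\ge p$. $\square$

### A.4. Column-Wise Consistency

*Proof of Theorem 1.* The inputs to each subroutine call are independent of the batch it uses. There are at most $L=(K+1)Tp+1$ calls. Each profile call involves at most $Kp+(\pi_0\eta)^{-A}$ vectors. Apply Propositions 2 and 3 with $t=p+\log L$. Since $T$ and $1/\eta$ are polynomially bounded in $1/(\lambda\varepsilon)$, the batches are large enough, and all calls succeed with probability at least $1-e^{-p}$. Summing their costs gives the time bound. We work on this event.

Fix $k$ and $i$. Put $H=\Sigma_k+\lambda I$, $r=R_ke_i/2$ and
$$E(v):=Q_{k,i}(v)-Q_{k,i}(r)=(v-r)^\top H(v-r).$$
We have $\lambda I\preceq H\preceq2I$, $Hr=\lambda e_i/2$ and $\|r\|\le1/2$. Hence $E(v)\le\lambda/4$ implies $v\in\mathbb B$. Let $E_s$ be the minimum of $E$ over $\mathcal V_i$ after round $s$. Then $E_0=\lambda(R_k)_{ii}/4\le\lambda/4$.

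Suppose that $E_s\le\lambda/4$, attained at $v$. Choose $b\in\mathcal L(v)$ with $\|b-\Sigma_kv\|\le\eta$. The resulting candidate $v^+$ satisfies
$$v^+-r=(I-H/2)(v-r)-(b-\Sigma_kv)/2.$$
Therefore $\sqrt{E(v^+)}\le(1-\lambda/2)\sqrt{E_s}+\eta/\sqrt2$. By convexity of the square,
$$E(v^+)\le(1-\lambda/2)E_s+\eta^2/\lambda\le(1-\lambda/2)E_s+\eta\le\lambda/4.$$
In particular, $v^+\in\mathcal C_i$.

One estimated profile is within $\eta$ of $q_k$ throughout $\mathcal C_i$. The vector retained for it minimizes $E$ over $\mathcal C_i$ up to $2\eta$. Since $3\eta\le\lambda^2/8$,
$$E_{s+1}\le(1-\lambda/2)E_s+3\eta\le\lambda/4.$$
Induction gives $E_T\le(\lambda/4)e^{-\lambda T/2}+6\eta/\lambda$.

Now let $\hat q$ be any final profile within $\eta$ of $q_k$ on $\bigcup_i\mathcal V_i$. For every $i$, the vector $v$ that it selects from $\mathcal V_i$ satisfies
$$E(v)\le E_T+2\eta\le\lambda\varepsilon^2/8+8\eta/\lambda=\lambda\varepsilon^2/4.$$
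Hence $\|2v-R_ke_i\|\le\varepsilon$. The matrix associated with $\hat q$ is thus within $\varepsilon$ of $R_k$ in $\|\cdot\|_{\rm col}$. Every $k$ has such a $\hat q$, and every $\hat q$ has such a $k$, which proves the theorem. $\square$

### A.5. Hub Recovery Guarantees

*Proof of Proposition 1.* Take $p$ large, and let $P$ project onto the spiked eigenspace of $\Theta$. Since $\|\Theta e_i\|^2=(\Theta^2)_{ii}$,
$$\max\{1,\ c_1^2p^\beta P_{ii}\}\le\|\Theta e_i\|^2\le\min\{c_2^2p^\beta,\ c_2^2p^\beta P_{ii}+\kappa^2\}.$$
A hub has weighted degree at least $c_3p^\beta$, so $P_{hh}\ge c_3/(2c_2^2)$ for large $p$. A non-hub has weighted degree at most $c_2^2/c_3$, so $P_{ii}=O(p^{-\beta})$. The small eigenvalues of $\Sigma$ are $O(p^{-\beta/2})$. $\square$

*Proof of Theorem 2(a).* First let $\omega\le1-1/\kappa$. Take $\lambda=\omega/(8\kappa)$, $\varepsilon=\omega/8$ and $\delta_0=\omega^2/(64\kappa)$. By (2) and Theorem 1, the output matrices are $\omega/4$-close to $\{P_k\}$ in $\|\cdot\|_{\rm col}$. If $\widehat R$ is within $\omega/4$ of $P_k$, its diagonal is at least $3\omega/4$ on $\mathcal H^k$ and less than $\omega/2$ elsewhere. Thresholding returns exactly $\{\mathcal H^k\}$.

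Next suppose that $g:=1/\kappa-(1-\omega)>0$, and take $\delta_0=g/8$. A hub of component $k$ has $q_k(e_i)\le1-\omega+\delta$. A non-hub has $q_k(e_i)\ge(1-\delta)/\kappa$. Apply Proposition 2 with $\mathcal V=\{e_1,\dots,e_p\}$, $\eta=g/8$ and $t=1+\log p$. For each estimated profile, return the variables with $\hat q(e_i)<1-\omega+g/2$. This recovers $\{\mathcal H^k\}$ from $O(\log p)$ observations. $\square$

### A.6. Minimax Lower Bound

The argument is a second moment calculation of the kind used for phase retrieval by Mondelli & Montanari (2019).

*Proof of Theorem 2(b).* Put $M=\lceil\sqrt p\rceil$, $d=p-M$, $a=p^{-\beta/2}$ and
$$\sigma^2=1-(1-a)\omega,\qquad\tau=\max\{\sigma^2,1/\kappa\}.$$
Draw $h$ uniformly from $[M]$. Draw $w$ uniformly from the unit sphere on the last $d$ coordinates. Use the matrices $\Sigma_\pm$ of (1), except that the coordinates in $[M]\setminus\{h\}$ have variance $\tau$. Let $\mathbb P_{h,w}$ be the equal mixture of $N(0,\Sigma_+)$ and $N(0,\Sigma_-)$. Splitting one component into $K-1$ equal copies gives $K$ components with weights at least $\pi_0$.

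The eigenvalues belong to $\{a,\tau,1\}$, and $h$ has influence $\omega$. With probability tending to one, $\max_iw_i^2\le p^{-\beta}$. On that event Assumption 2 holds with $\mathcal J=\{h\}$. Moreover, $h$ has weighted degree at least $\omega p^\beta$, and all other degrees are at most $\max\{2,\kappa^2\}$. So the hypotheses of Proposition 1 also hold.

Let $\mathbb P_0=N(0,\operatorname{diag}(\tau I_M,I_d))$. Let $\ell$ be the density ratio of $N(0,\sigma^2)$ to $N(0,\tau)$. Then $\ell\le G:=\sqrt\tau/\sigma\le(1-\omega)^{-1/2}$. If $\omega\le1-1/\kappa$, then $\tau=\sigma^2$ and $G=1$.

Let $\psi_j$ be the orthonormal Hermite polynomials for $N(0,1)$, and put $y=w^\top X$. Under $\mathbb P_{h,w}$, define $\alpha_j(X_h)=\mathbb E[\psi_j(y)\mid X_h]$. These functions do not depend on $w$. The conditional law of $y$ is symmetric, so $\alpha_j=0$ for odd $j$. That law is a mixture of Gaussians with variance in $(0,1]$, so its density ratio to $N(0,1)$ is square integrable. The likelihood ratio to $\mathbb P_0$ is therefore
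$$L_{h,w}(x)=\ell(x_h)\sum_{j\text{ even}}\alpha_j(x_h)\psi_j(w^\top x).$$

Marginally, $y$ is centered Gaussian with variance $1-(1-a)(1-\omega)\in[\omega,1]$. Its density is at most $\omega^{-1/2}$ times the standard normal density. Jensen's inequality gives
$$\mathbb E\alpha_j(X_h)^2\le\mathbb E\psi_j(y)^2\le\omega^{-1/2}.$$
Put $u=w^\top w'$. Since $\mathbb E_0[\psi_j(w^\top X)\psi_{j'}(w'^\top X)]=u^j\mathbf 1\{j=j'\}$, for $|u|<1$ we obtain
$$\mathbb E_0[L_{h,w}L_{h,w'}]=\sum_{j\text{ even}}u^j\,\mathbb E_0[\ell^2\alpha_j^2]\le G\Big(1+\frac{u^2}{\sqrt\omega\,(1-u^2)}\Big)\le G(1-u^2)^{-1/\sqrt\omega}.$$
The last step is Bernoulli's inequality.

Let $\bar L_h$ be the likelihood ratio of $n$ observations, averaged over $w$. For independent uniform $w,w'$, the variable $u^2$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law. If $n\le\sqrt\omega\,p/3$, then for large $p$,
$$\mathbb E_0\bar L_h^2\le G^n\,\mathbb E(1-u^2)^{-p/3}=G^n\,\frac{\Gamma(\frac d2)\,\Gamma(\frac{d-1}2-\frac p3)}{\Gamma(\frac{d-1}2)\,\Gamma(\frac d2-\frac p3)}\le2G^n,$$
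because the ratio of gamma functions tends to $\sqrt3$.

By two applications of the Cauchy–Schwarz inequality, the average success probability of any estimator is at most
$$\frac1M\sum_{h=1}^M\sqrt{2G^n\,\mathbb P_0^{\otimes n}(\widehat{\mathcal J}=\{h\})}\le\sqrt{2G^n/M}.$$
This tends to zero when $G=1$. In the other regime, it tends to zero for $n\le c\log p$, with $c$ small enough that $G^n\le p^{1/4}$. The prior gives probability $1-o(1)$ to admissible models, which completes the proof. $\square$

### A.7. Convergence Rate in Operator Norm

*Proof of Theorem 3.* Split the sample into three equal parts, one for each step below. Each step will fail with probability at most $e^{-p}$. Constants may depend on $K,\pi_0,\lambda,\Delta$.

*Step 1: a separating direction for each pair.* For $k\ne l$, choose $i$ such that $r_k=R_ke_i/2$ and $r_l=R_le_i/2$ are at least $\Delta/2$ apart. Both $Q_{l,i}(r_k)-Q_{l,i}(r_l)$ and $Q_{k,i}(r_l)-Q_{k,i}(r_k)$ are at least $\lambda\Delta^2/4$. Adding them gives
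$$(q_l-q_k)(r_k)-(q_l-q_k)(r_l)\ge\lambda\Delta^2/2.$$
So $|q_k-q_l|\ge\lambda\Delta^2/4$ at $r_k$ or at $r_l$.

Run Algorithm 1 with $\varepsilon=\lambda\Delta^2/8$. The set $\bigcup_i\mathcal V_i$ contains points within $\varepsilon/2$ of $r_k$ and of $r_l$. Since $q_k-q_l$ is $2$-Lipschitz on $\mathbb B$, the profiles $q_k$ and $q_l$ differ by at least $\varepsilon$ somewhere on this set. As $\eta\le\varepsilon/10$, the estimated profiles correspond bijectively to the true ones.

For each pair, select a vector maximizing the estimated difference. This yields $v_1,\dots,v_d\in\mathbb B$, with $d=\binom K2$, such that every pair of true profiles differs by at least $\varepsilon/2$ at one of them.

*Step 2: one direction for all pairs.* Let $\Lambda=\{0,\frac1{2d},\dots,1\}^d$ and $v(x)=d^{-1}\sum_jx_jv_j$. The quadratic polynomials $g_{kl}(x)=(q_k-q_l)(v(x))$ satisfy
$$\varepsilon/(2d^2)\le\max_\Lambda|g_{kl}|\le1.$$
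The maximum absolute value on $\Lambda$ is a norm on polynomials of degree at most $2d$, and a product of nonzero polynomials is nonzero. By compactness, there is $c_d>0$ such that
$$\max_\Lambda\prod_{k<l}|g_{kl}|\ge c_d\prod_{k<l}\max_\Lambda|g_{kl}|.$$
Hence some $x\in\Lambda$ has $|g_{kl}(x)|\ge c_*:=c_d(\varepsilon/(2d^2))^d$ for all pairs.

Apply Proposition 2 on $\{v(x):x\in\Lambda\}$ with accuracy $c_*/10$. Choose the vector $v$ that maximizes the smallest difference between estimated profiles. Its true variances $q_k(v)$ are pairwise at least $c_*/2$ apart.

*Step 3: weights that select one component.* Condition on $v$. Put $z_k=e^{-q_k(v)/2}$ and
$$m_l:=\mathbb E\cos(\sqrt l\,v^\top X)=\sum_k\pi_kz_k^l,\qquad0\le l\le2K-1.$$
By Hoeffding's inequality and (T4), with probability at least $1-e^{-p}$, the empirical versions of all $m_l$ and all $\mathbb E[\cos(\sqrt l\,v^\top X)XX^\top]$ have error $O(\sqrt{p/n})$.

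We recover the $z_k$ by Prony's method. The coefficients of $\prod_k(z-z_k)=z^K+\sum_{j<K}\theta_jz^j$ solve
$$\sum_{j=0}^{K-1}m_{i+j}\theta_j=-m_{i+K},\qquad0\le i<K.$$
The matrix of this system is $V\operatorname{diag}(\pi)V^\top$, where $V$ is the Vandermonde matrix of the separated points $z_k$. Its smallest eigenvalue is thus bounded below. The roots are simple and separated. For $n\ge Cp$, the empirical system therefore gives real roots $\hat z_k=z_k+O(\sqrt{p/n})$.

Let $F_k(z)=\sum_{l<2K}c_{kl}z^l$ be the Hermite interpolant with $F_k(\hat z_j)=\mathbf 1\{j=k\}$ and $F_k'(\hat z_j)=0$ for all $j$. Its coefficients are bounded. Define
$$f_k(x)=\sum_lc_{kl}\cos(\sqrt l\,x),\qquad\widehat\Sigma_k=\frac{\sum_af_k(v^\top X_a)X_aX_a^\top}{\sum_af_k(v^\top X_a)},$$
where $a$ ranges over the last third of the sample. For fixed coefficients, (6) with $\Pi=0$ and zero means gives
$$\mathbb E[f_k(v^\top X)XX^\top]=\sum_j\pi_j\big\{F_k(z_j)\Sigma_j-z_jF_k'(z_j)\,\Sigma_jvv^\top\Sigma_j\big\}.$$
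At the chosen coefficients, this equals $\pi_k\Sigma_k+O(\sqrt{p/n})$ in operator norm. Similarly, $\mathbb Ef_k(v^\top X)=\sum_j\pi_jF_k(z_j)=\pi_k+O(\sqrt{p/n})$.

The sampling errors in the numerator and denominator are bounded linear combinations of those controlled at the start of this step. Since $\pi_k\ge\pi_0$, we obtain $\|\widehat\Sigma_k-\Sigma_k\|=O(\sqrt{p/n})$. Step 1 dominates the running time.

Finally, suppose that Assumption 2 holds and $i\in\mathcal H^k\setminus\mathcal H^l$. With the stated $\lambda$ and $\delta$, inequality (2) gives $(R_k-R_l)_{ii}\ge\omega-\delta-\omega/4\ge\omega/2$. Distinct hub sets therefore imply the required separation. $\square$
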